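\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\x{{\bf x}}
\def\xb{\bar{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\h{{\bf h}}
\def\g{{\bf g}}
\def\f{{\bf f}}
\def\e{{\bf e}}
\def\n{{\bf n}}
\def\uu{{\bf u}}
\def\dd{{\bf d}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\cM{{\mathcal M}}
\def\cL{{\mathcal L}}
\def\cD{{\mathcal D}}
\def\cW{{\mathcal W}}
\def\cS{{\mathcal S}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cA{{\mathcal A}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\emph{Local entropy} annealing reaches the Lipschitz algorithmic threshold\\ of Gaussian binary perceptrons}
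\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study the reweighted \emph{local entropy} (LE) ensembles behind the large deviation interpolation of \cite{Sto25a} as search algorithms. For binary perceptrons with $n$ spins and a proportional number of Gaussian constraints, we prove that \emph{replicated simulated annealing}, a single-site Gibbs sampler for such an ensemble, approximates every margin distribution that a Lipschitz algorithm can produce. A bounded number of replicas and $O(n)$ updates suffice, and every slower run through the same stages works as well. The schedule is designed for the target. It uses a real-valued reference, a smooth moment-matching loss, a weak random field, and Gaussian noise on the matrix that is gradually removed (symmetric constraints need no matrix noise). Followed by greedy spin flips, the sampler solves the zero-threshold asymmetric perceptron, with probability arbitrarily close to one, at every density below the Lipschitz threshold, which is about $0.7624$ by \cite{ZS26}. The proof balances the work done along an interpolating path against the energy that local relaxation dissipates.

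\vspace*{0.25in} \noindent {\bf Index Terms: Binary perceptrons; local entropy, replicated annealing, interpolation, computational gaps}.

\section{Introduction}
\label{sec:intro}

A binary perceptron asks for $\x\in\{\pm1\}^n$ whose margins $G\x$ all lie in a given set, where $G$ is an $m\times n$ Gaussian matrix and $m/n\to\alpha$. A half-line gives the asymmetric model (ABP) and a centered interval the symmetric one (SBP). The zero-threshold ABP has solutions up to $\alpha\approx0.833$ \cite{KM89,DS19,Hua24,Shm26}. Almost all solutions are isolated \cite{PX21,ALS21,GL26}, and yet efficient algorithms find some at positive density \cite{KR98,ALS22}. The \emph{local entropy} (LE) theory of \cite{Bal15,Bal16a} explains this through rare dense regions. It gives a reference point $\xb$ the weight $Z(\xb)^p$, where $Z(\xb)$ is a partition function localized around $\xb$. With the aim of explaining computational gaps, Stojnic \cite{Sto25a} developed a stationarized interpolation for $\log\sum_{\xb}Z(\xb)^p$ over general bilinearly indexed processes. Its application in \cite{Sto25b} predicts an LE breakdown at a density in $(0.77,0.78)$, in agreement with \cite{Bal16a}.

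These are equilibrium calculations, but the belief that motivates them is dynamical: a local search on the reweighted measure should get about as far as the best efficient algorithms. For integer $p$ that search is the \emph{replicated simulated annealing} of \cite{Bal16b}, whose published support is, as far as we know, numerical or based on the replica method. A precise benchmark is now available. Huang, Sellke and Sun \cite{HSS26} characterized the set $\cM(\alpha)$ of margin distributions attainable by algorithms with a dimension-free Lipschitz constant (see \cite{MZ24} for a related spherical result). Zhang and Sun \cite{ZS26} located the resulting threshold of the zero-threshold ABP at $\alpha_{\rm Lip}\approx0.7624$. Their algorithms descend from \cite{Sub21,Mon19} and use message passing, spectral steps or linear programming. Guarantees for Markov chains in mean-field glasses mostly concern high temperatures (see, e.g., \cite{DHMR26}). An important exception is \cite{Sel24}, which treats Langevin dynamics in pure spherical models.

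We prove that annealing an LE ensemble matches this benchmark. \textbf{\emph{(i)}} For every $\nu\in\cM(\alpha)$ and every accuracy there is a schedule, independent of $n$ and $G$, under which the replicas end with margin distribution close to $\nu$. This takes $O(n)$ updates and remains true if the stages are lengthened arbitrarily (Theorem \ref{thm:main}). \textbf{\emph{(ii)}} If laws in $\cM(\alpha)$ meet an interval constraint with room to spare, a short greedy quench turns the output into an exact solution (Theorem \ref{thm:exact}). \textbf{\emph{(iii)}} In particular, single-site moves solve the zero-threshold ABP at every $\alpha<\alpha_{\rm Lip}$ (Corollary \ref{cor:abp}).

The schedule is richer than the one simulated in \cite{Bal16b}. The reference is real-valued, and a penalty on its empirical distribution replaces the single coupling constant. The loss is a sum of squares of smooth empirical averages and changes between stages. It contains a weak random field and, for asymmetric targets, a noisy version of $G$. Each replica is at high temperature, and only their collective motion is cold. We make no claim about the error-count loss or the equilibrium LE curve, our constants are not explicit, and we do not show that annealing fails above the threshold.

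In \cite{Sto25a} the parameters are tuned so that an equilibrium free energy is constant along an interpolation. We tune the losses so that the energy of the \emph{running} sampler stays almost constant. Each step along the path does work on the system and exerts a fresh Gaussian force on it. Relaxing against that force dissipates energy. The central fact is that, at every point near the path, the budget constraint of \cite{HSS26} makes the dissipation cover the work. No mixing estimate or state evolution is needed. Several ingredients are borrowed. Revealing $G$ as a Brownian motion comes from \cite{HSS26}. Making spectral estimates uniform through concentration at speed $n^2$ goes back to \cite{Sub21} and is used on the cube in \cite{JSS25,ZS26}. The case of Lemma \ref{lem:spec} without matrix noise is close to the spectral rounding estimate of \cite{ZS26}. Gradient methods on the means of binary weights were studied in \cite{Bal18}.

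Section \ref{sec:path} defines the sampler and builds its schedule. Section \ref{sec:stage} establishes the energy balance for approximate gradient flows, and Section \ref{sec:rep} shows that the replicated chain is one. Section \ref{sec:whole} contains the main theorems.

\section{Interpolating path and the LE ensemble}
\label{sec:path}

Throughout, $G\in\mR^{m\times n}$ has independent $N(0,1/n)$ entries and $\alpha_n=m/n\to\alpha\in(0,\infty)$. Functions and products act on vectors entrywise, and diagonal matrices are identified with their diagonals. For a vector $\z$, we write $\la\z\ra$ for the average of its entries, $\cL(\z)$ for their empirical law, and $|\z|$, $|\z|_1$ for its $\ell_2$ and $\ell_1$ norms. The operator norm is $\|\cdot\|$, the quadratic Wasserstein distance is $W_2$, and ``whp'' means with probability tending to one as $n\to\infty$.

\subsection{The Lipschitz benchmark}

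Following \cite[Definitions 1.3 and 1.4]{HSS26}, let $\tau:[0,1]\to[0,1]$ be nondecreasing and absolutely continuous with $\tau(1)=1$. Let $W,W'$ be independent Brownian motions, each with a filtration enlarged by an independent uniform seed. For $w$ progressive in the first filtration and $b$, $\sigma\ge0$ progressive in the second, set
\begin{equation}\label{eq:hss}
X_t=\int_0^tw_s\,dW_s,\qquad Y_t=\int_0^t\sqrt{\tau'(s)}\,b_s\,ds+\int_0^t\sqrt{(s\tau(s))'}\,\sigma_s\,dW'_s .
\end{equation}
The control is admissible if $|X_1|=1$ almost surely and, for all $t$,
\begin{equation}\label{eq:budget}
\mE w_t^2=1,\qquad \alpha\,\mE\Big[b_t^2+\frac{(t\tau(t))'}{\tau(t)}(\sigma_t-1)^2\Big]\le(\mE w_t)^2 .
\end{equation}
Let $\cM(\alpha)$ be the $W_2$-closure of the laws of $Y_1$ under admissible controls. By \cite[Theorems 1.5 and 1.13]{HSS26}, these are exactly the laws that $\cL(G\x)$ can approximate when $\x$ is the nearly binary output of a Lipschitz algorithm. Our proofs use only the definition of $\cM(\alpha)$.

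\subsection{Replicated annealing}
\label{sec:alg}

A \emph{schedule} consists of an integer $r$, numbers $0<\tau_0\le\dots\le\tau_r=1$ and $\vartheta>0$, a bounded probability density on $(-1,1)$, and finitely many smooth functions $\ell_{k,j},\phi_{k,j}$ for each $k\le r$. It depends on neither $n$ nor $G$. Let ${\bf G}(s)$ be a matrix Brownian motion with ${\bf G}(1)=G$, obtained by adding an independent Brownian bridge to $sG$. Let $\h(s)$ be an independent standard Brownian motion in $\mR^n$. The \emph{data} are $G_k={\bf G}(\tau_k)$ and $\h_k=\vartheta\h(k/r)$ for $0\le k\le r$. The loss and the reference penalty of stage $k$ are
\begin{equation}\label{eq:HR}
H_k(\x)=\frac n2\sum_j\la\ell_{k,j}(G_k\x)\ra^2+\h_k^T\x,\qquad R_k(\xb)=\frac n2\sum_j\la\phi_{k,j}(\xb)\ra^2 .
\end{equation}
For an integer $B\ge2$ set $p=B^4$ and $\beta=B^{-3}$, so that $\beta p=B$. Let $\mu_{\xb}(\x)=\prod_i(1+\bar x_ix_i)/2$ be the product law on $\{\pm1\}^n$ with mean $\xb\in(-1,1)^n$. The ensemble of stage $k$ is
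\begin{equation}\label{eq:pi}
\pi_k(d\xb,\x^1,\dots,\x^p)\ \propto\ e^{-BR_k(\xb)}\prod_{a=1}^pe^{-\beta H_k(\x^a)}\mu_{\xb}(\x^a)\,d\xb .
\end{equation}
Its reference marginal is proportional to $e^{-BR_k(\xb)}Z_k(\xb)^p$, where $Z_k(\xb)=\sum_{\x}e^{-\beta H_k(\x)}\mu_{\xb}(\x)$. This is the reweighting of \cite{Bal16b,Sto25a}. When all $|\bar x_i|$ are equal, $\mu_{\xb}$ is the usual exponential weight in the Hamming distance.

An \emph{update} picks a uniform site $i$. It resamples $x_i^1,\dots,x_i^p$ and then $\bar x_i$, each from its conditional law under $\pi_k$ given all other variables. The \emph{annealer} draws the $\bar x_i$ independently from the density of the schedule, draws the replicas independently from $\mu_{\xb}$, and performs $N_k$ updates with $\pi_k$ for $k=1,\dots,r$. Its output is $\x^1$.

\subsection{Smoothing the path}

We first reduce to smooth Markov controls with a strict budget.

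\begin{lemma}\label{lem:smooth}
Let $\nu\in\cM(\alpha)$ and $\epsilon>0$. There are a nondecreasing $\tau\in C^1[0,1]$ with $\tau(0)>0$, $\tau(1)=1$, and diffusions
\[
dX_t=w(t,X_t)\,dW_t,\qquad dY_t=\sqrt{\tau'(t)}\,b(t,Y_t)\,dt+v(t,Y_t)\,dW'_t
\]
with the following properties, where $q_t=\mE X_t^2$.
\begin{itemize}
\item[(a)] The functions $w\ge0$, $b$, $v$ and all their space derivatives are continuous. The function $w$ vanishes off $(-1,1)$. Outside a bounded interval, $b=0$ and $v$ depends only on $t$.
\item[(b)] $X_0$ has a bounded density on $(-1,1)$, and $Y_0\sim N(0,\tau(0)q_0)$.
\item[(c)] $q_1\ge1-\epsilon^2$ and $W_2({\rm Law}(Y_1),\nu)\le\epsilon$.
\item[(d)] $\alpha\,\mE\big[b(t,Y_t)^2+(v(t,Y_t)-\sqrt{(q\tau)'})^2/\tau\big]<(\mE w(t,X_t))^2$ for all $t\in[0,1]$.
\end{itemize}
If $\nu$ is a limit of laws generated with $\tau\equiv1$, one can take $\tau\equiv1$.
\end{lemma}

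\begin{proof}
We may assume that $\nu$ comes from an admissible control, whose ingredients we mark with a star. Replacing $dW$ by ${\rm sign}(w^*)dW$, we may also assume $w^*\ge0$. We construct approximations indexed by $\eta\to0$.

\emph{Columns.} Approximate $w^*$ in $L^2(dt\otimes\mP)$ by a continuous adapted $\tilde w$ lying between two positive constants. Put $\tilde X_t=\eta Z+\int_0^t\tilde w\,dW$, with $Z$ an independent standard normal. The function $\hat w(t,x)^2=\mE[\tilde w_t^2\mid\tilde X_t=x]$ is a ratio of Gaussian convolutions, so $\hat w$ and all its space derivatives are continuous. By the mimicking theorem \cite{Gyo86}, \cite[Corollary 3.7]{BS13}, an It\^o process with bounded coefficients has the same one-time marginals as a diffusion whose drift and squared volatility are their conditional expectations given the position. Here this is the unique solution of $d\hat X=\hat w(t,\hat X)dW$ with $\hat X_0=\eta Z$. Along it $\mE\hat w^2=\mE\tilde w_t^2$, and $\mE\hat w\ge\mE\tilde w_t$ by Jensen's inequality.

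Set $w=\zeta\hat w$, where $\zeta(x)\in[0,1]$ is smooth, equals $1$ for $|x|\le1-\eta$, and is positive exactly on $(-1,1)$. Let $X_0=\hat X_0$ if $|\hat X_0|<1-\eta$, and otherwise draw $X_0$ uniformly from $(1-\eta,1)$. Since $w$ is Lipschitz, $X$ stays in $(-1,1)$, so $\mE w(t,X_t)>0$. The martingales $X$ and $\hat X$ agree until they leave $(\eta-1,1-\eta)$. Hence
\[
\mE\int_0^1\big(w(t,X_t)-\hat w(t,\hat X_t)\big)^2dt\le2\big(1-(1-\eta)^2\big)+2\,\mE\big(\hat X_1^2-(1-\eta)^2\big)_+\to0,
\]
because $|\tilde X_1|\to1$ in $L^2$. Thus $q_0\to0$, $q'\to1$ in $L^1$, and $(\mE w_t^*-\mE w(t,X_t))_+\to0$ in $L^2(dt)$.

\emph{Rows.} Choose $\tau$ as in the statement with $\tau'\to(\tau^*)'$ in $L^1$. Then $v_0=\sqrt{(q\tau)'}$ is continuous, positive, and tends to $v_0^*=\sqrt{(t\tau^*)'}$ in $L^2$. Write the volatility in (\ref{eq:hss}) as $v_0^*+\sqrt{\tau^*}d^*\ge0$, taking $b^*=d^*=0$ where $\tau^*=0$. Then (\ref{eq:budget}) reads $\alpha\mE[(b_t^*)^2+(d_t^*)^2]\le(\mE w_t^*)^2$. Approximate $(b^*,d^*)$ in $L^2$ by a bounded continuous adapted pair $(\tilde b,\tilde d)$, and multiply this pair by
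\[
(1-\eta)\min\Big\{1,\ \mE w(t,X_t)\big/\big(\alpha\mE[\tilde b_t^2+\tilde d_t^2]\big)^{1/2}\Big\}.
\]
The result still converges in $L^2$ and obeys the budget strictly. Put $\tilde v=\max(v_0+\sqrt\tau\tilde d,\eta v_0)$. Then $|\tilde v-v_0|\le\sqrt\tau|\tilde d|$, and $\tilde v$ tends to the original volatility in $L^2$. So the process $\tilde Y$ with drift $\sqrt{\tau'}\tilde b$, volatility $\tilde v$ and an independent $N(0,\tau(0)q_0)$ start satisfies $\tilde Y_1\to Y_1^*$ in $L^2$.

Pass to its mimicking diffusion. The coefficients are smooth as above, and Jensen's inequality shows that $\mE b^2$ and $\mE(v-v_0)^2$ do not increase. Finally, cut off $b$ and $v-v_0$ smoothly outside a large interval. The coefficients are bounded, so this changes (c) and (d) arbitrarily little, uniformly in $t$.
\end{proof}

\subsection{Stationarizing the losses}
\label{sec:feat}

Fix $\nu$, $\epsilon\in(0,1)$, the path from Lemma \ref{lem:smooth}, and a small $\vartheta\in(0,1)$. Write $L_t=\sqrt{\tau'}\,b\,\partial_z+\frac12v^2\partial_z^2$. A function $\varphi$ and a deadline $d\in(0,1]$ define a \emph{row feature}
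\[
f(t,z)=\mE[\varphi(Y_d)\mid Y_t=z]-\mE\varphi(Y_d),
\]
which we call \emph{alive} for $t\le d$. If $\varphi\in C_b^\infty$, then $f$ has bounded continuous space derivatives of every order, $\partial_tf+L_tf=0$, and $\mE f(t,Y_t)=0$ (see \cite[Chapter 2]{Kry80}). We also allow $\varphi(z)=z^2$. In that case the bounds hold for $f-z^2$, since $L_tz^2\in C_b^\infty$. \emph{Column features} $\phi(t,x)$ are defined from $X$ in the same way and solve $\partial_t\phi+\frac12w^2\phi''=0$. Primes on features denote space derivatives.

For vectors $w\in\mR^n$ and $b,v\in\mR^m$ and scalars $\tau,\dot\tau,q$, define the \emph{slack}
\begin{equation}\label{eq:slack}
\cS=\la w\ra^2-\alpha_n\Big\la b^2+\frac{(v-v_0)^2}\tau\Big\ra,\qquad v_0=\sqrt{\tau\la w^2\ra+\dot\tau q}.
\end{equation}
The slack of $(\xb,\z)$ at time $t$ uses $w(t,\xb)$, $b(t,\z)$, $v(t,\z)$, $\tau(t)$, $\dot\tau=\tau'(t)$ and $q=\la\xb^2\ra$. It is a continuous function of the column averages of $w,w^2,x^2$ and the row averages of $b^2,v,v^2$. By Lemma \ref{lem:smooth}(d) there are $\varsigma>0$ and $\eta\in(0,\epsilon^2)$ such that, for large $n$, we have $\cS\ge2\varsigma$ whenever these six averages are within $\eta$ of their values on the path. We choose features in three steps.

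\smallskip\noindent\underline{\textbf{\emph{Choosing the row features}}}

Take deadlines $d\in\{1/J,\dots,1\}$ and $\varphi\in\{b^2,v,v^2\}(d,\cdot)$. For large $J$ and $d-1/J\le t\le d$, each feature is uniformly within $\eta/2$ of the corresponding centered function at time $t$. Add $z^2$ and finitely many smooth compactly supported functions, all with deadline $1$. Multiply all features by a large constant and call them $f_j$. Convergence in $W_2$ is weak convergence together with convergence of second moments, so we can arrange the following. If $|\la f_j(t,\z)\ra|\le2$ for all alive $j$, then the three row averages are within $\eta$ of their path values, and at $t=1$ also $W_2(\cL(\z),\nu)\le2\epsilon$.

\smallskip\noindent\underline{\textbf{\emph{Undoing the replica noise}}}

Fix a smooth, even, compactly supported $\hat\zeta$ equal to $1$ near $0$. Let $\psi_j(t,q,\cdot)$ be the convolution of $f_j(t,\cdot)$ with the Schwartz kernel whose Fourier transform is $e^{-\tau(t)(q_t-q)\xi^2/2}\hat\zeta(\xi/\Omega)$. It is again a multiple of $z^2$ plus a $C_b^\infty$ function, and for $q\in[0,1]$
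\begin{equation}\label{eq:heat}
\partial_q\psi_j=-\frac\tau2\psi_j'',\qquad \psi_j(t,q,z)=\mE\,\psi_j\big(t,1,z+\sqrt{\tau(1-q)}\,Z\big).
\end{equation}
As $\Omega\to\infty$, the function $\psi_j(t,q_t,z)-f_j(t,z)$ tends to zero uniformly, and so do its time derivative and two space derivatives. We can therefore fix $\Omega$, and then $\eta'\le\eta$, such that $|q-q_t|\le\eta'$ and $|\dot q-q_t'|\le\eta'$ imply
\begin{equation}\label{eq:approx}
\sum_j\sup_z|\psi_j-f_j|\le\vartheta,\qquad \sum_j\sup_z\big|\partial_t\psi_j+\dot q\,\partial_q\psi_j+L_t\psi_j\big|\le\vartheta .
\end{equation}

\noindent\underline{\textbf{\emph{Choosing the column features}}}

Use the functions $w,w^2,x^2$, a finer grid of deadlines and a large multiplier. As for the rows, we get features $\phi_j$ such that $|\la\phi_j(t,\xb)\ra|\le1$ for all alive $j$ forces the three column averages to be within $\eta'$ of their path values.

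\smallskip
For an integer $r$ chosen later, put $\Delta=1/r$, $t_k=k\Delta$ and $\tau_k=\tau(t_k)$. The schedule uses the density of $X_0$ and the functions $\ell_{k,j}=\psi_j(t_k,1,\cdot)$ and $\phi_{k,j}=\phi_j(t_k,\cdot)$, over the features alive at $t_k$. Its \emph{mean-field energy} on $[-1,1]^n$ is
\begin{equation}\label{eq:F}
F_k(\xb)=nP_k(\xb)+\h_k^T\xb,\qquad P_k=\frac12\sum_{j\ \rm alive}\lambda_j^2,
\end{equation}
where $\lambda_j=\la\phi_j(t_k,\xb)\ra$ for a column feature and $\lambda_j=\la\psi_j(t_k,\la\xb^2\ra,G_k\xb)\ra$ for a row feature. We record what the construction gives.

\begin{proposition}\label{prop:feat}
For large $n$, $P_k(\xb)\le1/2$ implies that $(\xb,G_k\xb)$ has slack at least $2\varsigma$ at time $t_k$, and that (\ref{eq:approx}) holds with $q=\la\xb^2\ra$ and $\dot q=\la w(t_k,\xb)^2\ra$. For $k=r$ it also implies $W_2(\cL(G\xb),\nu)\le2\epsilon$ and $\la\xb^2\ra\ge1-2\epsilon^2$. The initial reference satisfies $P_0\le\vartheta$ whp.
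\end{proposition}

\begin{proof}
All $|\lambda_j|\le1$. The column features give the hypotheses of (\ref{eq:approx}), because $q_t'=\mE w(t,X_t)^2$. The first bound in (\ref{eq:approx}) then gives $|\la f_j\ra|\le2$. The last claim follows from that bound, Lemma \ref{lem:smooth}(b) and the law of large numbers.
\end{proof}

\section{Energy balance -- one interpolating stage}
\label{sec:stage}

Fix $k\ge1$ and a time horizon $T$. For a measurable path $\xb(s)\in[-1,1]^n$, $0\le s\le T$, put
\[
\g(s)=\nabla F_k(\xb(s)),\qquad M(s)=\diag(1-\xb(s)^2),\qquad \cD=\int_0^T\sum_iM_i\min(g_i^2,|g_i|)\,ds .
\]
We call it a \emph{descent path} if
\begin{equation}\label{eq:descent}
\sup_{s\le T}\Big|\xb(s)-\xb(0)+\int_0^sM\g\Big|_1\le\Delta^2n,\qquad F_k(\xb(T))\le F_k(\xb(0))-\cD+\Delta^2n .
\end{equation}
Exact solutions of $\frac{d}{ds}\xb=-M\g$ are descent paths. The weak form (\ref{eq:descent}) allows a few coordinates to feel very large forces.

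The \emph{past} consists of the data up to stage $k-1$ and a starting point $\xb$. We assume that it is independent of $\Xi=G_k-G_{k-1}$ and $\boldsymbol\xi=\h_k-\h_{k-1}$, and that $P_{k-1}(\xb)\le1/2$. Write
\[
t=t_{k-1},\quad G_-=G_{k-1},\quad \dot\tau=\frac{\tau_k-\tau_{k-1}}\Delta,\quad q=\la\xb^2\ra,\quad \z=G_-\xb,\quad \varrho=\sqrt{\Delta n}.
\]
Parameters are chosen in the order: features, $T$, a small cutoff $c$, $\Delta$, $n$. Constants $K$ do not depend on $\Delta$ or $n$, and constants $K'$ do not depend on $c$ either. The symbol $o_\Delta$ denotes a bound that is valid for large $n$ and vanishes as $\Delta\to0$. Whp $\|G_-\|\le K'$, $|\h_{k-1}|\le K'\sqrt n$, $\|\Xi\|\le K'\sqrt\Delta$ and $|\boldsymbol\xi|\le K'\varrho$, and we work on this event.

\subsection{Computing the work}

Removing the features that expire before $t_k$ only lowers the energy, so all sums below run over those alive at $t_k$. With $\lambda_j$ evaluated at stage $k-1$, set
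\begin{equation}\label{eq:UV}
\gamma=\sum_{\rm row}\lambda_j\la\partial_q\psi_j(t,q,\z)\ra,\qquad U(x)=\sum_{\rm col}\lambda_j\phi_j(t,x)+\gamma x^2,\qquad V(z)=\frac1{\alpha_n}\sum_{\rm row}\lambda_j\psi_j(t,q,z).
\end{equation}
Let $\y=V'(\z)$, $D=\diag U''(\xb)$, $E=\diag V''(\z)$ and $A=D+G_-^TEG_-$. The gradient before the step is $\uu=U'(\xb)+G_-^T\y+\h_{k-1}$. Let $w,b,v$ denote the vectors $w(t,\xb)$, $b(t,\z)$, $v(t,\z)$.

Given the past, $\Xi\xb$ has independent $N(0,q\dot\tau\Delta)$ entries. By Taylor's formula and Chebyshev's inequality, whp the step changes a row $\lambda_j$ by $\Delta(\la\partial_t\psi_j+\frac12\dot\tau q\psi_j''\ra+o_\Delta)$. It changes a column $\lambda_j$ by $\Delta(\la\partial_t\phi_j\ra+o_\Delta)$, and $\boldsymbol\xi^T\xb=o(n)$. Insert the equation for $\phi_j$ and (\ref{eq:approx}) with $\dot q=\la w^2\ra$. This gives, whp,
\begin{equation}\label{eq:work}
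F_k(\xb)\le F_{k-1}(\xb)+(\cW+\vartheta+o_\Delta)\varrho^2,
\end{equation}
where
\begin{equation}\label{eq:W}
\cW=\frac{\alpha_n}2\dot\tau q\la E\ra-\frac12\la w^2D\ra-\alpha_n\Big\la\sqrt{\dot\tau}\,b\,\y+\frac12v^2E\Big\ra .
\end{equation}
Fix a deterministic upper bound $L\ge1$ for $\cW$ that depends only on the path and the features.

\subsection{Computing the dissipation}

The step also exerts the force
\[
\f=\Xi^T\y+G_-^TE\,\Xi\xb+\boldsymbol\xi .
\]
Given the past, $\f$ is a centered Gaussian vector. Up to a term of rank two and norm at most $K'\Delta$, its covariance is $\Delta\Gamma$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\big(\vartheta^2+\dot\tau\alpha_n\la\y^2\ra\big){\rm Id}+\dot\tau q\,G_-^TE^2G_- .
\end{equation}
Using only the past, split the sites into
\[
I_0=\{i:1-\bar x_i^2<c\},\qquad I_1=\{i\notin I_0:|u_i|>\Delta^{1/4}\},
\]
and the remaining set $I$. Let $C$ be diagonal, with $C_i=(1-\bar x_i^2)^{1/2}$ on $I$ and $C_i=0$ elsewhere. Set
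\begin{equation}\label{eq:gain}
\tilde A=CAC,\qquad \boldsymbol\varphi(s)=e^{-s\tilde A}C\f,\qquad \cG=\frac1n\tr\Big(C\Gamma C\int_0^Te^{-2s\tilde A}ds\Big).
\end{equation}
We show that whp \emph{every} descent path from $\xb$ with $\cD\le L\varrho^2$ satisfies
\begin{equation}\label{eq:diss}
\cD\ge(\cG-K'\sqrt c-o_\Delta)\varrho^2 .
\end{equation}
The path may depend on $\f$ and need not stay close to its linearization. We only test it against Gaussian vectors.

Call a vector $\boldsymbol\theta$ \emph{thin} if $|\boldsymbol\theta|\le K\varrho$ and $|\boldsymbol\theta|_1\le K\Delta^{1/4}\sqrt n\,\varrho$. Any vector of norm at most $K\Delta^{1/4}\varrho$ is thin. So is a vector of norm at most $K\varrho$ that has at most $K\Delta^{1/2}n$ nonzero entries, or whose $\ell_1$ norm is at most $K\varrho^2$. Below, each $\boldsymbol\theta_j$ is thin, uniformly in $s$.

\smallskip\noindent\underline{\textbf{\emph{Bounding the displacement}}}

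Put $\boldsymbol\delta(s)=\xb(s)-\xb$, $\hat g_i=g_i{\bf 1}\{|g_i|\le1\}$ and $\boldsymbol\eta=M^{1/2}\hat\g$. Both $\int|\boldsymbol\eta|^2$ and $\int|M(\g-\hat\g)|_1$ are at most $\cD$. By (\ref{eq:descent}),
\begin{equation}\label{eq:delta}
\boldsymbol\delta(s)=-\int_0^sM^{1/2}\boldsymbol\eta+\e(s),\qquad |\e(s)|_1\le(L+1)\varrho^2 .
\end{equation}
Pair this with $\boldsymbol\delta$ and use $|\delta_i|\le2$. We get $|\boldsymbol\delta|^2\le\sqrt{TL}\,\varrho|\boldsymbol\delta|+2(L+1)\varrho^2$. Hence $|\boldsymbol\delta|\le K\varrho$, and $\e$ is thin.

\smallskip\noindent\underline{\textbf{\emph{Expanding the gradient}}}

We have $|G_k\xb(s)-\z|\le K\varrho$, so each of the scalars $\lambda_j,\gamma,q$ moves by at most $K\sqrt\Delta$. Up to an error of norm $K\sqrt\Delta\varrho$, their effect on the gradient lies in the span ${\mathcal E}$ of $\xb$, $\phi_j'(t,\xb)$, $G_-^T\psi_j'(t,q,\z)$ and $G_-^T\partial_q\psi_j'(t,q,\z)$. This space has bounded dimension and is determined by the past. The change of $t$ costs another $K\sqrt\Delta\varrho$. With the scalars and $t$ frozen, the gradient is
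\[
U'(\xb+\boldsymbol\delta)+G_k^TV'(\z+\Xi\xb+G_k\boldsymbol\delta)+\h_k .
\]
The first-order Taylor remainders of $U'$ and $V'$ at an increment $x$ are at most $K\min(x^2,|x|)$, so they form thin vectors. The remaining cross terms contain $\Xi$ applied to a vector of norm at most $K\varrho$. Therefore $|\g-\uu|\le K\varrho$ and
\begin{equation}\label{eq:gexp}
\g(s)=\uu+\f+A\boldsymbol\delta(s)+{\bf a}(s)+\boldsymbol\theta_1+G_-^T\boldsymbol\theta_2,\qquad {\bf a}(s)\in{\mathcal E},\quad|{\bf a}(s)|\le K\varrho .
\end{equation}

\noindent\underline{\textbf{\emph{Freezing the mobility}}}

Choose $s$ with $\sum_iM_i\min(g_i^2,|g_i|)\le\cD/T$. Each $i\in I_1$ has $|\delta_i|\ge c/4$, or has $|g_i-u_i|\ge\Delta^{1/4}/2$, or contributes at least $c\Delta^{1/2}/8$ to this sum. Hence
\begin{equation}\label{eq:I1}
|I_1|\le K\Delta^{1/2}n,
\end{equation}
and the restriction of $\boldsymbol\delta$ to $I_1$ is thin at all times.

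On $I_0$, split the integrand of (\ref{eq:delta}) according to whether $M_i\le2c$. That part integrates to a vector $\boldsymbol\delta'$ with $|\boldsymbol\delta'|\le\sqrt{2cTL}\,\varrho$. On the other part $|\delta_i|\ge c/2$, so the integrand is at most $|\eta_i|\min(1,2|\delta_i|/c)$ and its integral is thin.

On $I$ we have $|u_i|\le\Delta^{1/4}$, and both $|M_i^{1/2}-C_i|$ and $|M_i-C_i^2|$ are at most $K|\delta_i|$. Thus $|\eta_i-C_ig_i|$ and $|M_i\hat g_i-C_i^2g_i|$ are bounded by
\[
K|\delta_i|\big(\Delta^{1/4}+|g_i-u_i|\big)+2|g_i-u_i|\,{\bf 1}\{|g_i-u_i|\ge1/2\},
\]
which is thin. With ${\bf k}(s)=C\g(s)$ we conclude that
\begin{equation}\label{eq:frozen}
\boldsymbol\delta(s)=-C\int_0^s{\bf k}+\boldsymbol\delta'+\boldsymbol\theta_3,\qquad \boldsymbol\eta(s){\bf 1}_I={\bf k}(s)+\boldsymbol\theta_4 .
\end{equation}

\noindent\underline{\textbf{\emph{Testing against the linear response}}}

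By (\ref{eq:gexp}) and (\ref{eq:frozen}), ${\bf k}(s)=C\f-\tilde A\int_0^s{\bf k}+C{\bf r}(s)$, where
\[
{\bf r}=\uu+{\bf a}+\boldsymbol\theta_1+G_-^T\boldsymbol\theta_2+A(\boldsymbol\delta'+\boldsymbol\theta_3).
\]
Solving this linear equation and pairing with $\boldsymbol\varphi(s)$ gives
\begin{equation}\label{eq:duh}
{\bf k}(s)^T\boldsymbol\varphi(s)=|\boldsymbol\varphi(s)|^2+{\bf r}(s)^TC\boldsymbol\varphi(s)-\int_0^s{\bf r}(s')^TC\tilde A\boldsymbol\varphi(2s-s')\,ds' .
\end{equation}
Let ${\bf v}$ be $\boldsymbol\varphi(s)$ or $\tilde A\boldsymbol\varphi(s)$ with $s\le2T$, and let ${\bf v}'$ be any of ${\bf v}$, $C{\bf v}$, $G_-C{\bf v}$, $AC{\bf v}$. Given the past, ${\bf v}'$ is centered Gaussian with covariance of norm at most $K'\Delta$. Use $(|x|-a)_+^2\le x^4/a^2$, Gaussian concentration, and a finite net in $s$. Whp, for all these vectors,
\[
|{\bf v}'|\le K'\varrho,\qquad \Big(\sum_i(|v'_i|-\Delta^{3/8})_+^2\Big)^{1/2}\le K\Delta^{1/8}\varrho,
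\]
and the projection of $C{\bf v}$ on ${\mathcal E}+\mR\uu$ has norm at most $\Delta\varrho$. This event does not involve the path.

On this event every thin $\boldsymbol\theta$ satisfies
\[
|\boldsymbol\theta^T{\bf v}'|\le\Delta^{3/8}|\boldsymbol\theta|_1+K\Delta^{1/8}\varrho|\boldsymbol\theta|\le K\Delta^{1/8}\varrho^2 .
\]
Since $|\uu+{\bf a}|\le K\sqrt n$, we get $|{\bf r}^TC{\bf v}|\le(K'\sqrt c+K\Delta^{1/8})\varrho^2$. The vector $\boldsymbol\varphi$ is supported on $I$, so (\ref{eq:frozen}) and (\ref{eq:duh}) yield
\[
\cD\ge\int_0^T|\boldsymbol\eta|^2\ge\int_0^T\big(2\boldsymbol\eta^T\boldsymbol\varphi-|\boldsymbol\varphi|^2\big)\ge\int_0^T|\boldsymbol\varphi|^2-(K'\sqrt c+K\Delta^{1/8})\varrho^2 .
\]
The last integral is a quadratic form in $\f$, with conditional mean $\cG\varrho^2+O(1)$ and variance $O(n)$. This proves (\ref{eq:diss}).

\subsection{Comparing work and dissipation}

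The matrices $C,D,E$ depend on $G_-$, so the comparison has to be uniform in them.

\begin{lemma}\label{lem:spec}
For $K_0\ge1$ and $\vartheta\in(0,1)$ there is an integer $T$ with the following property. Fix $\tau\in[1/K_0,1]$, and let $G_-$ have independent $N(0,\tau/n)$ entries. Whp, the quantities defined by (\ref{eq:W})--(\ref{eq:gain}) satisfy $\cG\ge\cW-\vartheta$ simultaneously for all diagonal $C,D,E$, vectors $w,b,v,\y$ and scalars $q\in[0,1]$, $\dot\tau\in[0,K_0]$ such that
\[
0\le C_i\le1,\quad 0\le w_i\le K_0C_i,\quad |D_i|,|E_l|,|b_l|,|v_l|,\la\y^2\ra\le K_0,\quad \cS\ge1/K_0 .
\]
\end{lemma}

\begin{proof}
We work on the event $\|G_-\|\le2+\sqrt\alpha$, where $\|A\|$ and $\cW$ are bounded.

\emph{Resolvent equations.} For a matrix $R$ put
\[
\chi_i=R_{ii},\quad \bar\chi=\la C^2\chi\ra,\quad \rho_l=(G_-CRCG_-^T)_{ll},\quad \Lambda=\alpha_n\la E(1-E\rho)\ra,
\]
and for $z\in{\mathbb C}$ define the residual
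\[
\Res(R,z)=\big\la|\rho(1+\tau\bar\chi E)-\tau\bar\chi|\big\ra+\big\la|\chi\,(C^2(D+\tau\Lambda)-z)-1|\big\ra .
\]
Fix a nonreal $z$ and take $R=(\tilde A-z)^{-1}$. For deterministic $C,D,E$ the residual vanishes by the usual leave-one-out argument (as in \cite{SB95}). Let $\g_l$ be row $l$ of $G_-$ and $R^{(l)}$ the resolvent without that row. The Sherman--Morrison formula gives $\rho_l(1+E_l\kappa_l)=\kappa_l$, where $\kappa_l=\g_l^TCR^{(l)}C\g_l$. Let ${\bf c}_i$ be column $i$ of $G_-$ and $R^{[i]}$ the resolvent of the minor without $i$, padded with zeros. Schur's formula gives
\[
1/\chi_i=C_i^2D_i-z+C_i^2\,{\bf c}_i^T\big(E-EG_-CR^{[i]}CG_-^TE\big){\bf c}_i .
\]
In each quadratic form the vector is independent of the matrix. Both $R^{(l)}$ and $R^{[i]}$ differ from $R$ by a bounded matrix of rank at most one. So on our event the forms equal $\tau\bar\chi$ and $\tau\Lambda$ up to $O(n^{-1/2})$ in $L^2$. Thus $\Res\to0$ in probability, at a rate independent of $C,D,E$.

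On the same event, $\Res$ is $Kn^{-1/2}$-Lipschitz in $G_-$ for the Frobenius norm and $K$-Lipschitz in $(C,D,E)$ for the sup norm. A Lipschitz extension in $G_-$ deviates from its median by a fixed amount with probability at most $2e^{-n^2/K}$. A net of the triples $(C,D,E)$ has $e^{O(n)}$ points. Therefore $\sup_{C,D,E}\Res\to0$ in probability.

\emph{Unstable case.} Put $\delta=\vartheta/K_0^2$, and let $a>0$ be chosen below. Suppose that $\tilde A$ has at least $an$ eigenvalues below $-\delta/2$. Each corresponding unit eigenvector $\e$ has $|C\e|^2\ge\delta/(2\|A\|)$. Since $\Gamma\succeq\vartheta^2{\rm Id}$, we get $\cG\ge\vartheta^2aT\delta/(2\|A\|)$. This exceeds $\cW$ for large $T$.

\emph{Stable case.} Otherwise let $R_+=(\max(\tilde A,-\delta/2)+\delta)^{-1}$, which is positive definite. For $T\ge1/\delta$ we have $2\int_0^Te^{-2s\tilde A}ds\succeq R_+$, as one checks eigenvalue by eigenvalue. For $z=-\delta+{\rm i}\eta$,
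\[
n^{-1/2}\|(\tilde A-z)^{-1}-R_+\|_F\le4\eta/\delta^2+\sqrt a\,(1/\eta+2/\delta).
\]
Given $\epsilon'>0$, we may thus choose $\eta$ and then $a$ so that $\Res(R_+,-\delta)\le\epsilon'$. From now on $\chi,\bar\chi,\rho,\Lambda$ refer to $R_+$, and implicit constants depend on $K_0,\vartheta,\alpha$ only. The $\chi_i$ are bounded above and away from zero. So is $\bar\chi$, because $K_0^2\la C^2\ra\ge\la w\ra^2\ge1/K_0$. By (\ref{eq:W})--(\ref{eq:gain}),
\begin{equation}\label{eq:GW}
2(\cG-\cW)\ge\la w^2D\ra-\dot\tau q\Lambda+\alpha_n\la v^2E\ra+\alpha_n\big\la\dot\tau\bar\chi\y^2+2\sqrt{\dot\tau}\,b\,\y\big\ra .
\end{equation}
The last term is at least $-\alpha_n\la b^2\ra/\bar\chi$. Next multiply the column residuals by $w_i^2/(C_i^2\chi_i)$, read as $0$ if $C_i=0$. Cauchy--Schwarz gives $\la w^2/(C^2\chi)\ra\ge\la w\ra^2/\bar\chi$, so
\begin{equation}\label{eq:col}
\la w^2D\ra-\dot\tau q\Lambda\ge\frac{\la w\ra^2}{\bar\chi}-v_0^2\Lambda-\vartheta-O(\epsilon').
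\end{equation}
For the rows put $\omega_l=1+\tau\bar\chi E_l$, $\bar\omega_l=\rho_l/(\tau\bar\chi)\ge0$ and $e_l=\omega_l\bar\omega_l-1$, so that $\la|e|\ra=O(\epsilon')$. Then
\begin{equation}\label{eq:row}
\tau\bar\chi\big(v_l^2E_l-v_0^2E_l(1-E_l\rho_l)\big)=v_l^2\omega_l+v_0^2\bar\omega_l-v_l^2-v_0^2+O(|e_l|)\ge-(v_l-v_0)^2-O(|e_l|).
\end{equation}
For $\omega_l>0$ this is the arithmetic--geometric mean inequality. For $\omega_l\le0$ it holds because $|e_l|\ge1$. Combining (\ref{eq:GW})--(\ref{eq:row}),
\[
2(\cG-\cW)\ge\cS/\bar\chi-\vartheta-O(\epsilon')\ge-2\vartheta
\]
for small $\epsilon'$.
\end{proof}

\subsection{Putting the pieces together -- one stage}

\begin{proposition}\label{prop:stage}
There are integers $T$ and $r$ such that the following holds for each $k\le r$ and each starting point $\xb$ in the past. Whp, if $P_{k-1}(\xb)\le1/2$, then every descent path from $\xb$ satisfies
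\[
F_k(\xb(T))\le F_{k-1}(\xb)+3\vartheta\Delta n .
\]
\end{proposition}

\begin{proof}
If $\cD>L\varrho^2$, use (\ref{eq:descent}) and (\ref{eq:work}). Otherwise (\ref{eq:diss}) and (\ref{eq:I1}) hold. Since $w(t,x)\le K'(1-x^2)$ on $[-1,1]$, replacing $w$ by $w{\bf 1}_I$ changes $\cS$ and $\cW$ by at most $K'\sqrt c+o_\Delta$. Replacing $\tau'(t)$ by $\dot\tau$ changes $\cS$ by $o_\Delta$. By Proposition \ref{prop:feat}, the slack stays above $\varsigma$ when $c$ and $\Delta$ are small.

Lemma \ref{lem:spec} therefore applies with a $K_0$ that depends only on the path and the features, and it fixes $T$. It gives $\cD\ge(\cW-\vartheta-K'\sqrt c-o_\Delta)\varrho^2$. Combine this with (\ref{eq:descent}) and (\ref{eq:work}), and choose $c$ and then $\Delta$ small.
\end{proof}

\section{Energy balance -- replicated dynamics}
\label{sec:rep}

The schedule and $T$ are now fixed, and only $B$ remains free. Call the data \emph{good} if, for every $k$,
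\[
\|G_k\|\le2+\sqrt\alpha,\qquad|\h_k|\le2\vartheta\sqrt n,\qquad\big\|\big((G_k)_{li}^2-\tau_k/n\big)_{l,i}\big\|\le n^{-1/5},
\]
and the absolute cubes in each row and each column of $G_k$ sum to at most $Kn^{-1/2}$. The data are good whp. For the third bound, the expected sum of the fourth powers of the singular values is $O(1/n)$.

In this section we condition on good data and drop the index $k$. Constants $K$ do not depend on $B$ or $n$. The symbol $o(1)$ denotes a bound that vanishes as $n\to\infty$ and then $B\to\infty$, uniformly in the data, the stage lengths and the time.

\subsection{Local fields}

Let $d_i(\x)$ be half the difference between the values of $H$ at $x_i=1$ and $x_i=-1$. On the solid cube $|\partial_i^3H|\le Kn^{-1/2}$, so $d_i=\partial_iH-x_i\partial_i^2H+O(n^{-1/2})$. Put $\hat\lambda_j=\la\ell_j(G\x)\ra$, and note that $|\nabla\hat\lambda_j|^2\le K/n$. Uniformly in $\x$ we obtain
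\begin{equation}\label{eq:field}
\dd(\x)=\frac1{\alpha_n}\sum_j\hat\lambda_jG^T\ell_j'(G\x)-\tau\sum_j\hat\lambda_j\la\ell_j''(G\x)\ra\,\x+\h+o(\sqrt n).
\end{equation}
The main term is $K$-Lipschitz and has norm at most $K\sqrt n$.

Let $\tilde\x\sim\mu_{\xb}$ and $q=\la\xb^2\ra$. Apply Lindeberg's replacement to $\ell_j,\ell_j',\ell_j''$ and use (\ref{eq:heat}). Their means at $(G\tilde\x)_l$ equal $\psi_j,\psi_j',\psi_j''$ at $(t_k,q,(G\xb)_l)$, up to
\[
Kn^{-1/2}+K\Big|\sum_i(G_{li}^2-\tau/n)(1-\bar x_i^2)\Big| .
\]
These errors form a vector of norm $o(\sqrt n)$, uniformly in $\xb$. By the Efron--Stein inequality, $\hat\lambda_j(\tilde\x)$ and $\la\ell_j''(G\tilde\x)\ra$ have variance at most $K/n$. Define
\[
\n(\x)=\frac1{\alpha_n}\sum_j\lambda_jG^T\ell_j'(G\x)+2\gamma\x+\h,
\]
where $\lambda_j$ and $\gamma$ are those of $F$ at $\xb$, as in (\ref{eq:F}) and (\ref{eq:UV}). Then
\begin{equation}\label{eq:mf}
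\begin{gathered}
\mE|H(\tilde\x)+R(\xb)-F(\xb)|=o(n),\qquad \mE|\dd(\tilde\x)-\n(\tilde\x)|^2=o(n),\\
|\mE\n(\tilde\x)+\nabla R(\xb)-\nabla F(\xb)|=o(\sqrt n),\qquad {\rm Var}\,n_i(\tilde\x)\le K .
\end{gathered}
\end{equation}
The last bound is again Efron--Stein. Flipping $x_{i'}$ changes $n_i$ by the $(i,i')$ entry of a matrix of bounded norm, up to $K\sum_l|G_{li}|G_{li'}^2\le Kn^{-1/2}$.

\subsection{A single update}

Suppose that site $i$ is chosen. Write $d_i^a=d_i(\x^a)$ and $\bar d_i^2=p^{-1}\sum_a(d_i^a)^2$, so that $\sum_i\bar d_i^2\le Kn$. The new spins are independent, with means
\[
\tanh({\rm atanh}\,\bar x_i-\beta d_i^a)=\bar x_i-\beta M_i^ad_i^a,\qquad M_i^a\in[0,1],\quad|M_i^a-M_i|\le\beta|d_i^a|,
\]
where $M_i=1-\bar x_i^2$. Their average $\hat x$ satisfies $\mE(\hat x-\bar x_i)^2\le1/p+\beta^2\bar d_i^2$.

The new reference coordinate $\bar x_i'$ has a Beta law on $(-1,1)$ tilted by $e^{-BR}$. The untilted law has mean $x_0=p\hat x/(p+2)$ and variance $(1-x_0^2)/(p+3)$. It is $(p/4)$-strongly log-concave, hence subgaussian at scale $p^{-1/2}$. As a function of one coordinate, $R$ has two bounded derivatives. So the tilt is proportional to
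\[
1-BR'(x_0)(x-x_0)+O\big(B^2(x-x_0)^2e^{KB|x-x_0|}\big).
\]
Recall that $B^2=\sqrt p$. The tilted law therefore has mean $\hat x-\beta(1-\hat x^2)R'(\hat x)+O(1/p)$, second moment at most $K/p$ about $\hat x$, and relative entropy at most $K$ with respect to the untilted law. Define the velocity $\upsilon_i=\beta^{-1}\mE[\bar x_i'-\bar x_i]$, given the state and the site. Then
\begin{equation}\label{eq:vel}
\upsilon_i=-\frac1p\sum_aM_i^ad_i^a-M_i\partial_iR+\varepsilon_i,\qquad|\boldsymbol\varepsilon|\le\frac{K\sqrt n}B,\qquad\frac1n\sum_i\mE(\bar x_i'-\bar x_i)^2\le\frac Kp .
\end{equation}

\subsection{Relative entropy and averaging}

Let $\pi^\circ$ be the measure (\ref{eq:pi}) with $H=R=0$. It is a product over sites. Under it, a string of $p$ spins with $j$ pluses has probability $1/((p+1)\binom pj)$. Under any i.i.d.\ law that probability is at most $1/\binom pj$. So, given the old state, the updated site has relative entropy at most $\log(p+1)+\frac12p\beta^2\bar d_i^2+K$ with respect to its marginal under $\pi^\circ$. The average of this bound over $i$ is at most $K\log p$.

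Let $\varpi_N$ be the law of the annealer after $N$ updates in total. Han's inequality \cite[Theorem 4.9]{BLM13} says that deleting a uniform site multiplies $\KL(\cdot\|\pi^\circ)$ by at most $1-1/n$ on average. With the chain rule and convexity, this gives
\[
\KL(\varpi_{N+1}\|\pi^\circ)\le(1-1/n)\KL(\varpi_N\|\pi^\circ)+K\log p .
\]
The initial density is bounded, so at all times
\begin{equation}\label{eq:KL}
\KL(\varpi_N\|\pi^\circ)\le Kn\log p .
\end{equation}

Marton's inequality \cite{Mar86} couples any law to a product law on $np$ coordinates, with expected Hamming distance at most $\sqrt{np\KL/2}$. Apply it conditionally on $\xb$. At each time it gives $\tilde\x^1,\dots,\tilde\x^p$, conditionally independent with law $\mu_{\xb}$, such that
\begin{equation}\label{eq:marton}
\frac1p\sum_a\mE|\x^a-\tilde\x^a|^2\le Kn\sqrt{(\log p)/p}=o(n).
\end{equation}
Put $\cH=R(\xb)+p^{-1}\sum_aH(\x^a)$ and $\g=\nabla F(\xb)$. From (\ref{eq:field}), (\ref{eq:mf}) and (\ref{eq:marton}),
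\begin{equation}\label{eq:avg}
\mE|\cH-F(\xb)|=o(n),\qquad \mE\Big|\frac1p\sum_a\dd(\x^a)+\nabla R-\g\Big|^2=o(n).
\end{equation}
Since $|\partial_iR|\le K$, every set of sites $S$ determined by $\xb$ also satisfies
\begin{equation}\label{eq:ui}
\mE\sum_{i\in S}\frac1p\sum_a(d_i^a-g_i)^2\le K\mE|S|+o(n).
\end{equation}

\subsection{Putting the pieces together -- replicated dynamics}

Let $\xb_k$ be the reference at the end of stage $k$, and $\xb(s)$ the reference after $\lfloor sn/\beta\rfloor$ updates of that stage.

\begin{proposition}\label{prop:chain}
Suppose that the data are good and $N_k\ge TB^3n$.
\begin{itemize}
\item[(i)] With probability $1-o(1)$, $(\xb(s))_{s\le T}$ is a descent path.
\item[(ii)] For every event $\cA$ determined before stage $k$, $\ \mE\,{\bf 1}_\cA\big[F_k(\xb_k)-F_k(\xb(T))\big]\le o(n)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) One update has expected increment $(\beta/n)\boldsymbol\upsilon$. By (\ref{eq:vel}) and Doob's inequality, the martingale part of the first $Tn/\beta$ updates has expected maximal squared norm at most $KTn/B=o(n)$. Replacing $M_i^a$ by $M_i$ changes $\upsilon_i$ by at most $\beta\bar d_i^2$. So (\ref{eq:avg}) gives $\mE|\boldsymbol\upsilon+M\g|_1=o(n)$ at each time. The first condition in (\ref{eq:descent}) follows from Markov's inequality.

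For the second, one update changes $F$ by at most $g_i(\bar x_i'-\bar x_i)+K(\bar x_i'-\bar x_i)^2$. The quadratic terms have expected sum $o(n)$. The martingale part of the linear terms has variance $O(n)$ for fixed $B$, since $|\g|^2\le Kn$. It remains to bound $\g^T\boldsymbol\upsilon$. Let $S=\{i:|g_i|>\beta^{-1/2}\}$, so that $|S|\le K\beta n$ and $\sum_{i\in S}|g_i|\le K\sqrt\beta\,n$. Off $S$, replacing $M_i^a$ by $M_i$ costs at most $\sqrt\beta\sum_i\bar d_i^2$, and we apply (\ref{eq:avg}). On $S$ we use $-M_i^ag_id_i^a\le(d_i^a-g_i)^2/4$ and (\ref{eq:ui}). Hence
\[
\mE\Big(\g^T\boldsymbol\upsilon+\sum_iM_i\min(g_i^2,|g_i|)\Big)_+=o(n).
\]
Integrate in time and apply Markov's inequality.

(ii) Updates preserve $\pi_k$, so they do not increase
\[
\KL(\varpi\|\pi_k)=\KL(\varpi\|\pi^\circ)+B\,\mE_\varpi\cH+{\rm const}.
\]
Let $\varpi$ be the law at time $T$ conditioned on $\cA$. By (\ref{eq:KL}), $\mP(\cA)\KL(\varpi\|\pi^\circ)\le Kn\log p+\log2$. Thus $\mE\,{\bf 1}_\cA\cH$ grows by at most $K(n\log p)/B=o(n)$ during the rest of the stage, whatever its length. Finally replace $\cH$ by $F_k$ using (\ref{eq:avg}).
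\end{proof}

\section{Annealing along the whole path}
\label{sec:whole}

\begin{theorem}\label{thm:main}
Let $G$ have independent $N(0,1/n)$ entries with $m/n\to\alpha\in(0,\infty)$. Let $\nu\in\cM(\alpha)$ and $\epsilon>0$. There are a schedule and integers $B,N_0$, all independent of $n$, with the following property. For any deterministic stage lengths $N_1,\dots,N_r\ge N_0n$, the output of the annealer of Section \ref{sec:alg} satisfies
\[
\mE\big[W_2(\cL(G\x^1),\nu)\ \big|\ {\rm data}\big]\le\epsilon\qquad\text{whp.}
\]
If $\nu$ is a limit of laws generated with $\tau\equiv1$, one can take $G_k=G$ at every stage.
\end{theorem}

\begin{proof}
Take $\epsilon<1$, the schedule of Section \ref{sec:feat} with $\vartheta=\epsilon^2$, and $T,r$ from Proposition \ref{prop:stage}. The reference $\xb_{k-1}$ depends only on earlier data and on the sampler's own randomness, so that proposition applies to it. By Markov's inequality, whp the data are good and the exceptional events of Propositions \ref{prop:feat} and \ref{prop:stage} have vanishing conditional probability. Condition on such data, and note that $|F_k|\le Kn$ on the cube.

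Let $k_*$ be the first $k\ge0$ with $P_k(\xb_k)>1/2$, or $r$ if there is none. Propositions \ref{prop:stage} and \ref{prop:chain} give
\[
\mE\,{\bf 1}\{k_*\ge k\}\big[F_k(\xb_k)-F_{k-1}(\xb_{k-1})\big]\le3\vartheta\Delta n+o(n),\qquad 1\le k\le r .
\]
Sum over $k$ and use $|\h_k^T\xb|\le2\vartheta n$. For large $B$ and then large $n$ we get $\mE P_{k_*}(\xb_{k_*})\le7\vartheta$. Hence $P_r(\xb_r)\le1/2$ with probability at least $1-14\vartheta$.

On that event, Proposition \ref{prop:feat} gives $W_2(\cL(G\xb_r),\nu)\le2\epsilon$ and $1-\la\xb_r^2\ra\le2\epsilon^2$. Off it, both quantities are bounded in terms of $\alpha$ and $\nu$. The replicas are exchangeable, so (\ref{eq:marton}) gives
\[
\mE|\x^1-\xb_r|^2\le2n\,\mE(1-\la\xb_r^2\ra)+o(n)\le33\epsilon^2n .
\]
Thus $\mE W_2(\cL(G\x^1),\nu)$ is at most $\epsilon$ times a constant that depends only on $\alpha$ and $\nu$. Rescale $\epsilon$ and set $N_0=TB^3$. The last claim follows from Lemma \ref{lem:smooth}.
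\end{proof}

A small fraction of the constraints may still be violated. In \cite{ZS26} such defects are repaired by linear programming and partial coloring. We show that spin flips suffice, using a variant of the exponential potential of \cite{Spe77}. Let $\Phi(u)=e^u$ for $u\le0$ and $\Phi(u)=1+u+u^2/2$ for $u\ge0$. For $-\infty<\kappa_1<\kappa_2\le\infty$ put
\[
Q_\lambda(\x)=\big\la\Phi(\lambda(\kappa_1-G\x))+\Phi(\lambda(G\x-\kappa_2))\big\ra .
\]
Given constants $\lambda_0\ge1$ and $K_1$, set $\lambda_j=2^j\lambda_0$ and $\bar Q_j=2^{-2^j}/(4K_1\lambda_j^2)$. Round $j\ge0$ of the \emph{quench} repeatedly flips the spin that most decreases $Q_{\lambda_j}$, until $Q_{\lambda_{j+1}}\le\bar Q_{j+1}$. The quench stops on reaching a round with $\bar Q_j<1/m$.

\begin{theorem}\label{thm:exact}
Let $G$ be as in Theorem \ref{thm:main}. Suppose that for some $\kappa_0>0$
\begin{equation}\label{eq:room}
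\inf_{\nu\in\cM(\alpha)}\int\dist\big(z,[\kappa_1+\kappa_0,\kappa_2-\kappa_0]\big)^2\,\nu(dz)=0 .
\end{equation}
For every $\epsilon>0$ there are a schedule and constants $B,N_0,\lambda_0,K_1$ such that the following holds whp, for any deterministic stage lengths $N_k\ge N_0n$. With conditional probability at least $1-\epsilon$ given the data, the quench started from $\x^1$ makes at most $\epsilon n$ flips and ends with all margins in $[\kappa_1,\kappa_2]$.
\end{theorem}

\begin{proof}
Here $K$ depends only on $\alpha$. We first note that whp
\begin{equation}\label{eq:kashin}
|G^T\y|_1\ge\tfrac12\sqrt n\,|\y|-K|\y|_1\qquad\text{for all }\y\in\mR^m
\end{equation}
(compare \cite[(3.1)]{ZS26}). The unit vectors with $|\y|_1\le c\sqrt n$ have Gaussian width at most $uc\sqrt n+(m\mE(|Z|-u)_+^2)^{1/2}$ for every $u>0$. This is below $\sqrt n/4$ for suitable $u$ and $c$. By Gordon's min--max comparison \cite{Gor85}, the minimum of $|G^T\y|_1$ over these vectors has mean at least $(\sqrt{2/\pi}-1/4)\sqrt n$. Its fluctuations are $O(1)$. For all other unit vectors (\ref{eq:kashin}) is trivial with $K=1/(2c)$.

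Let $1\le\lambda=O(\log n)$, so that whp $2\lambda\max|G_{li}|\le1$. For any $\x$ put $\z=G\x$ and
\[
\y^+=\Phi'(\lambda(\kappa_1-\z)),\qquad \y^-=\Phi'(\lambda(\z-\kappa_2)),\qquad \y=\y^+-\y^- .
\]
We have $\Phi''\le\Phi'\le\Phi$, and $\log\Phi''$ is $1$-Lipschitz. So flipping $x_i$ changes $mQ_\lambda$ by at most
\[
2\lambda x_i(G^T\y)_i+2e\lambda^2\sum_lG_{li}^2(y_l^++y_l^-).
\]
Sum this over the sites with $x_i(G^T\y)_i<0$. The first terms add up to $-\lambda(|G^T\y|_1-\z^T\y)$. The entry $y_l$ is a nonincreasing function of $z_l$, so $\z^T\y\le m\la\z\ra\la\y\ra\le KmQ_\lambda$. By (\ref{eq:kashin}), the changes of $Q_\lambda$ at these sites sum to at most
\begin{equation}\label{eq:flips}
-\frac\lambda{2\sqrt{\alpha_n}}\la\y^2\ra^{1/2}+K\lambda^2Q_\lambda .
\end{equation}
The number $\Phi'(-\lambda(\kappa_2-\kappa_1)/2)$ lies between $y_l^+$ and $y_l^-$ for every $l$. It is therefore at most $Q_\lambda$, which gives $\la\y^+\y^-\ra\le Q_\lambda^2$. Since $\Phi(2u)\le2\Phi'(u)^2$,
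\begin{equation}\label{eq:double}
Q_{2\lambda}\le2\la\y^2\ra+4Q_\lambda^2 .
\end{equation}

Suppose that $Q_{\lambda_j}\le\bar Q_j$ and that round $j$ has not ended. Then $Q_{2\lambda_j}>\bar Q_{j+1}=K_1\lambda_j^2\bar Q_j^2$. For large $K_1$, (\ref{eq:double}) shows that (\ref{eq:flips}) is at most $-\lambda_j^2\bar Q_j$. So the best flip lowers $Q_{\lambda_j}$ by at least $\lambda_j^2\bar Q_j/n$, and the round takes at most $n/\lambda_j^2$ flips. Consequently, if $Q_{\lambda_0}\le\bar Q_0$ at the start, the quench makes at most $2n/\lambda_0^2$ flips. It ends with $\lambda_j=O(\log n)$ and $Q_{\lambda_j}<1/m$, which forces every margin into $(\kappa_1,\kappa_2)$.

It remains to check the start. If the integral in (\ref{eq:room}) is at most $\gamma$ for $\cL(G\x^1)$, then $Q_{\lambda_0}\le2e^{-\lambda_0\kappa_0/2}+K(\kappa_0)\lambda_0^2\gamma$. Choose $\lambda_0$ large and then $\gamma$ small, so that this is at most $\bar Q_0$ and $2/\lambda_0^2\le\epsilon$. Theorem \ref{thm:main}, (\ref{eq:room}) and Markov's inequality supply such an $\x^1$.
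\end{proof}

Rerunning the sampler $\lceil\log n\rceil$ times on the same data gives a solution whp. For the SBP only the law of $|Y_1|$ matters, and controls with $\tau\equiv1$ suffice for it by \cite[Theorems 1.2 and 1.16]{HSS26}. The SBP is therefore solved without matrix noise at every width above the infimum of those attainable in $\cM(\alpha)$.

For the zero-threshold ABP, let
\[
\alpha_{\rm Lip}=\sup\Big\{\alpha:\ \inf_{\nu\in\cM(\alpha)}\int(-z)_+\,\nu(dz)=0\Big\}.
\]
Zhang and Sun \cite[Theorems 1 and 5, Corollary 13]{ZS26} identify this density with their regular capacity and show that $0.7624006\le\alpha_{\rm Lip}<0.7624263$.

\begin{corollary}\label{cor:abp}
For every $\alpha<\alpha_{\rm Lip}$, the conclusion of Theorem \ref{thm:exact} holds with $[\kappa_1,\kappa_2]=[0,\infty]$. Thus replicated annealing with a suitable schedule, followed by the quench, finds $\x\in\{\pm1\}^n$ with $G\x\ge0$ in $O(n)$ single-site moves, with probability as close to one as desired.
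\end{corollary}

\begin{proof}
We verify (\ref{eq:room}). Take $\alpha'>\alpha$ and controls admissible at $\alpha'$ with $\mE(-Y_1)_+\to0$. For fixed $\x$, the probability that $|G\x|_1\le cm$ is at most $(3c)^m$. A union bound and Theorem \ref{thm:main} show that $\mE|Y_1|\ge c$ for some $c=c(\alpha')>0$. So eventually $\mE Y_1\ge c/2$.

Add $(\alpha^{-1/2}-(\alpha')^{-1/2})|\mE w_t|$ to $b_t$. By Minkowski's inequality the new control is admissible at $\alpha$. Since $\mE b_t\le|\mE w_t|/\sqrt{\alpha'}$, this shifts $Y_1$ upward by at least $\kappa_0=(\sqrt{\alpha'/\alpha}-1)c/2$. The new controls thus satisfy $\mE(\kappa_0-Y_1)_+\to0$.

To pass to the square, let $Y^{\max}=\sup_t|Y_t|$. By (\ref{eq:budget}) and Doob's inequality, $\mE(Y^{\max})^2\le K$. So for each $J$ there is a level $u\in\{2,4,\dots,2^J\}$ with $u^2\mP(Y^{\max}\ge u)\le K/J$. Set $b=0$ and $\sigma=1$ once $|Y|$ reaches $u$. This preserves admissibility, and the remaining variance is at most $1$. The new endpoint $\tilde Y_1$ satisfies
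\[
\mE(\kappa_0-\tilde Y_1)_+^2\le(\kappa_0+2^J)\,\mE(\kappa_0-Y_1)_++\big((\kappa_0+u)^2+1\big)\mP(Y^{\max}\ge u).
\]
Pass to the limit along the controls and then let $J\to\infty$.
\end{proof}

\section{Conclusion}

The interpolation of \cite{Sto25a} was built to study, at equilibrium, the reweighted ensembles thought to govern computational gaps. We showed that, for Gaussian binary perceptrons, a suitably scheduled Gibbs sampler on such ensembles reaches every margin law that Lipschitz algorithms reach. The sampler never needs to equilibrate. Near the path the landscape is either unstable, so that it dissipates a lot, or stable with a susceptibility large enough to pay for the next step.

Three questions remain. The first is whether the matrix noise can be dropped for the ABP, as it can for the SBP. The second is how far a fixed loss and a single coupling constant can go. The third is whether polynomially long stages, which Theorem \ref{thm:main} allows and the Lipschitz barrier does not cover, can pass $\alpha_{\rm Lip}$.

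\end{document}
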